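# A Short Proof of the Recovery Guarantee for Compressive Saliency Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Haupt showed that Compressive Saliency Sensing (CSS) locates $k$ outliers among $n$ data items from $O(k\log n)$ random linear measurements. His proof treats missed outliers and false alarms separately, each with its own auxiliary binomial variable and Chernoff bound. We replace both analyses by one elementary estimate for a single measurement. The resulting proof is self-contained and quotes no binomial tail bound. It also strengthens the theorem: the failure probability is halved, and the oversampling factor no longer depends on how much the number of outliers is overestimated.**

## I. Introduction

Consider data items $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^d$ and a known *common set* $\mathcal Z\subseteq\mathbb R^d$. An item lying outside $\mathcal Z$ is an *outlier*. In the terminology of Haupt [1], the set

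$$\mathcal S=\{j:\mathbf X_j\notin\mathcal Z\}$$

is the *salient support* of the collection $\mathbf X$, and $\mathbf X$ is *$k$-salient* if $|\mathcal S|=k$.

### A. Problem Statement

The task is to determine $\mathcal S$ from a small number $m$ of measurements

$$\mathbf Y_i=\sum_{j=1}^n A_{i,j}\mathbf X_j,\qquad i=1,\dots,m, \tag{1}$$

whose nonzero coefficients belong to a prescribed set $\mathcal C\subseteq\mathbb R$. The data are fixed, and all probabilities refer to the choice of measurements.

### B. Assumptions

We work under the two assumptions of [1]. Both concern a sum $\sum_{\ell=1}^L c_\ell\mathbf z_\ell$ with $L\ge1$ and every $c_\ell\in\mathcal C$.

**Assumption A1.** *If every $\mathbf z_\ell$ lies in $\mathcal Z$, then so does the sum.*

**Assumption A2.** *If exactly one $\mathbf z_\ell$ lies outside $\mathcal Z$, and its coefficient is nonzero, then the sum lies outside $\mathcal Z$.*

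Examples from [1] include a proper linear subspace $\mathcal Z$ with $\mathcal C=\mathbb R$, and $\mathcal Z=\mathbb Z$ with $\mathcal C=\{0,1\}$. Nothing is assumed about sums with two or more outliers, which may cancel.

### C. Our Contribution

We give a shorter proof of [1, Theorem 1] for the same algorithm. The original proof introduces an ideal error-free outcome vector and compares the decoder's statistic with two different binomial variables. It applies a different Chernoff bound to each, after checking that bound's range of validity. It also treats $k=1$ separately, and needs both an upper and a lower bound on the probability that outliers collide in a measurement.

Of these ingredients we keep only the upper bound on collisions. We work with the decoder's statistic directly, and observe that its exponential moment at $t=\pm\alpha$, where $\alpha$ is the algorithm's own parameter, controls both kinds of error by the same calculation. No optimization over $t$ is needed. The lower bound on collisions is the source of the factor $k'/k$ in the hypothesis of [1], so that factor disappears too.

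### D. Relation to Existing Works

The model, the algorithm and the reduction to group testing are due to Haupt [1], whose proof is the only earlier proof of the theorem that we know. The decision rule is the distance decoder of Cheraghchi, Hormati, Karbasi and Vetterli [2], and [1] follows their analysis by two Chernoff bounds. Both papers use tests that contain a given item and no other defective. We do as well; the idea goes back to superimposed codes [3].

The related noisy COMP decoder was analyzed by Chan, Che, Jaggi and Saligrama [4]. Aldridge, Johnson and Scarlett [5, Sec. 3.4] note that a threshold based on the mean column weight simplifies its analysis. Both treatments estimate the two kinds of error separately. Cheng, Jaggi and Zhou [6] allow the probability of a positive test to be any monotone function of the number of defectives in it. The noise models in [2], [4], [6] and [5, Sec. 3.4] do not cover CSS, where an outcome can depend on which outliers are present.

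Applying Markov's inequality to an exponential moment is the classical method of Bernstein and Chernoff [7]; see [8] for an exposition. We claim no new concentration technique. Our contribution is the reduction of the whole theorem to the one-row estimate (3) below.

### E. A Note on Notation

Logarithms are natural, and $\mathbf 1_{\{\cdot\}}$ is an indicator. Row $i$ of a binary matrix $\mathbf M$ *contains* item $j$ if $M_{i,j}=1$.

## II. Compressive Saliency Sensing

CSS counts, for each item, the measurements that involve it and nevertheless fall in $\mathcal Z$. Items with a small count are reported as outliers.

> **Algorithm 1** (CSS [1])
>
> **Input:** $\mathcal Z$, $\mathcal C$, and parameters $\delta,k',c,\alpha$.
>
> **Initialize:** Set $q=\alpha/k'$, $\ m=\lceil ck'\log(n/\delta)\rceil$ and $\tau=mq(1-2\alpha)$. Fix coefficients $c_{i,j}\in\mathcal C\setminus\{0\}$.
>
> **Measure:** Draw $\mathbf M\in\{0,1\}^{m\times n}$ with independent Bernoulli$(q)$ entries. Observe (1) with $A_{i,j}=M_{i,j}c_{i,j}$.
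>
> **Count:** Put $y_i=\mathbf 1_{\{\mathbf Y_i\notin\mathcal Z\}}$ and $N_j=\sum_{i=1}^m M_{i,j}(1-y_i)$.
>
> **Output:** $\widehat{\mathcal S}=\{j:N_j\le\tau\}$.

The count $N_j$ is written $|\mathrm{supp}(\mathbf M_{:,j})\setminus\mathrm{supp}(\mathbf y)|$ in [1]. The requirement $c_{i,j}\ne0$ is implicit there, since the proof takes the indicators $\mathbf 1_{\{A_{i,j}\neq0\}}$ to be Bernoulli$(q)$.

### A. Theoretical Guarantees

**Theorem 1.** *Suppose that A1–A2 hold and that $\mathbf X$ is $k$-salient. Run Algorithm 1 with $\delta\in(0,1)$, $k'\ge\max\{k,1\}$, $\alpha\in(0,1/4]$ and $c\ge2/\alpha^3$. Then*

$$\Pr\big(\widehat{\mathcal S}\ne\mathcal S\big)\le\delta .$$

Theorem 1 of [1] assumes $k'\ge k$, $\alpha\le1/5$ and $c\ge(2/\alpha^2)\max\{k'/k,\,1/\alpha\}$, and bounds the failure probability by $2\delta$. Its hypotheses imply ours, so it follows in full.

The difference matters when $k'$ is a loose bound on $k$. For bounded $k$, the condition in [1] calls for order $k'^2\log(n/\delta)$ measurements. Theorem 1 with $\alpha=1/4$ shows that $\lceil128\,k'\log(n/\delta)\rceil$ suffice for every $k\le k'$.

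### B. Proof of Main Result

Fix an item $j$. Put $t=\alpha$ if $j\in\mathcal S$, and $t=-\alpha$ otherwise. The summands $B_i=M_{i,j}(1-y_i)$ of $N_j$ are independent, because $B_i$ depends only on row $i$ of $\mathbf M$.

*1) One row:* Given that row $i$ contains $j$, with probability at least $1-kq\ge1-\alpha$ it contains no outlier other than possibly $j$. In that event A2 gives $y_i=1$ if $j\in\mathcal S$, and A1 gives $y_i=0$ if $j\notin\mathcal S$. Hence $p=\Pr(y_i=0\mid M_{i,j}=1)$ satisfies

$$p\le\alpha\le1-3\alpha\quad\text{if }t=\alpha,\qquad\qquad p\ge1-\alpha\quad\text{if }t=-\alpha. \tag{2}$$

Multiplying by $t$ gives, in both cases, $pt\le(1-2\alpha)t-\alpha^2$.

By Taylor's theorem, $e^t-1=t+e^s\alpha^2/2$ for some $s$ between $0$ and $t$. Here $pe^s\le1$: this is clear if $t<0$, and otherwise (2) gives $pe^s\le\alpha e^\alpha<1$. Using $1+u\le e^u$, we obtain

$$\mathbb E\,e^{tB_i}=1+qp(e^t-1)\le1+q\Big(pt+\frac{\alpha^2}2\Big)\le\exp\Big(q(1-2\alpha)t-\frac{q\alpha^2}2\Big). \tag{3}$$

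*2) Putting the rows together:* If $j$ is misclassified, then $tN_j\ge t\tau$. Since $\tau=mq(1-2\alpha)$, Markov's inequality and (3) give

$$\Pr(j\text{ is misclassified})\le e^{-t\tau}\prod_{i=1}^m\mathbb E\,e^{tB_i}\le e^{-mq\alpha^2/2}\le\frac\delta n .$$

The last step holds because $mq\alpha^2/2\ge(c\alpha^3/2)\log(n/\delta)\ge\log(n/\delta)$. Summing over the $n$ items proves the theorem. ∎

*Remark.* The theorem remains true if the nonzero coefficients $c_{i,j}$ are random, or are chosen after seeing $\mathbf M$. When analyzing item $j$, overwrite $y_i$ by $\mathbf 1_{\{j\notin\mathcal S\}}$ in every row containing an outlier other than $j$. This can only raise $N_j$ when $j\in\mathcal S$ and only lower it otherwise, so any misclassification of $j$ persists. By A1–A2, each $B_i$ is now a function of row $i$ of $\mathbf M$ alone. The bounds (2) still hold, and the proof applies unchanged.

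## III. Conclusions

The guarantee for CSS rests on one fact: a measurement involving an item reports that item's status correctly with probability at least $1-\alpha$. A single exponential-moment estimate turns this fact into exact recovery from $O(k'\log(n/\delta))$ measurements, for any upper bound $k'\ge1$ on the number of outliers. The argument uses only the outcomes of rows with at most one outlier, so it applies equally to group testing in which tests with two or more defectives are answered adversarially.
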